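# Exact Lower Bounds for Stationary $k$-Step Iterative Methods on Connected Spectral Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** We minimize the convergence factor of stationary $k$-step methods ($k\ge2$) over all complex parameters, given a compact set $U\not\ni1$ which contains the spectrum and has at least two points. Each component of the set of convergent methods is shown to contain exactly one local minimizer. If $U$ and its complement are connected, and some $k$-step method converges, then the optimal method is unique and comes from a univalent Euler function. Its convergence factor is then certified by finitely many points of contact, located by a Blaschke product. For the cross of Niethammer and Varga, their four-step method is optimal among all methods with at most six steps, but not seven. Examples show that uniqueness can fail for disconnected sets and for general rational functions.

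*Subject Classifications:* AMS(MOS): 65F10, 30C10, 30C70.

**Contents**

1. Introduction
2. Background Material and Normalization
3. The Contact Condition
4. The Second Variation
5. Local Minima with Respect to a Given Set
6. Optimal Methods with Respect to a Connected Set
7. A Comparison Theorem for $k$ Steps
8. Examples

## §1. Introduction

Consider a linear system in the form $x=Tx+c$, where the spectrum of $T$ is known to lie in a compact set $U\subset\mathbb C\setminus\{1\}$. Throughout, $U$ has at least two points and $k\ge2$. Niethammer and Varga [10] studied the iterations

$$y_m=\mu_0(Ty_{m-1}+c)+\mu_1y_{m-1}+\dots+\mu_ky_{m-k},\qquad \mu_0+\dots+\mu_k=1,\tag{1.1}$$

with complex parameters $\mu=(\mu_0,\dots,\mu_k)$. Put

$$\chi_\mu(\lambda,z):=\lambda^k-(\mu_0z+\mu_1)\lambda^{k-1}-\mu_2\lambda^{k-2}-\dots-\mu_k .$$

The worst asymptotic convergence factor of (1.1), over all admissible $T$ and all starting vectors, and its best possible value are

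$$\rho(U,\mu):=\max\{|\lambda|:\chi_\mu(\lambda,z)=0,\ z\in U\},\qquad \kappa_k(U):=\min_\mu\rho(U,\mu).\tag{1.2}$$

The analysis in [10] rests on the function

$$p(\phi)=\frac{\mu_0\phi}{1-\mu_1\phi-\dots-\mu_k\phi^k},\qquad \tilde p:=1/p.$$

If $p$ is univalent in $D_\eta:=\{|\phi|<\eta\}$ for some $\eta>1$, it is called an *Euler function*, written $p\in\mathcal E_k$. In that case $\rho(U,\mu)\le1/\eta$ whenever $U\subset S_\eta(p):=\mathbb C\setminus\tilde p(D_\eta)$.

Let $\mathfrak M$ be the class of those $U$ which are connected and have connected complement. For $U\in\mathfrak M$, the best factor $\kappa(U)$ over all Euler methods comes from the Riemann map of the complement [10, Theorem 8]; see also [5]. That method generally needs unbounded storage. The lower bounds of [10] are bounds for $\kappa(U)$, so they do not detect the restriction to $k$ steps. This leaves the following

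**Question.** For fixed $k$, how can one prove that a method (1.1) cannot be improved? Can anything be gained by abandoning univalence, or by using complex parameters when $U$ is symmetric about the real axis?

For $k=2$ and real parameters, the optimization amounts to Manteuffel's choice of an ellipse [8]. For a real interval, additional steps are useless ([10, Example 1]; see also [11]). For general $k$, Manteuffel, Starke and Varga [9] compute near-best parameters numerically from eigenvalue estimates. Problem (1.2) is not convex, and for $k\ge3$ we know of no earlier uniqueness theorem or general sufficient condition for optimality.

Our results are as follows. For arbitrary $U$, each component of $\{\mu:\rho(U,\mu)<1\}$ contains exactly one local minimizer (Theorem 6). If $U\in\mathfrak M$ and $\kappa_k(U)<1$, there is only one component. The optimal method is then unique, is real if $U$ is symmetric (Theorem 7), and has $p$ univalent in $D_{1/\kappa_k(U)}$ (Theorem 9).

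The lower bound is Theorem 10. With each $p\in\mathcal E_k$ we associate explicit finite subsets of the boundary of $S_\eta(p)$, called *frames*. Some frames have at most $k+1$ points. We prove that

$$K\in\mathfrak M,\quad \text{frame}\subset K\subset S_\eta(p)\quad\Longrightarrow\quad\kappa_k(K)=1/\eta,\tag{1.3}$$

and that every $K\in\mathfrak M$ with $\kappa_k(K)<1$ arises in this way. By contrast, $\kappa$ is strictly monotone under inclusion [10, Theorem 9].

For the cross $[-v,v]\cup[-iv,iv]$, $0<v<1$, we obtain in §8

$$v=\kappa_2>\kappa_3>\kappa_4=\kappa_5=\kappa_6>\kappa_7,\tag{1.4}$$

where $\kappa_4$ is attained by the method of [10, Example 4]. The first inequality corrects the statement there that three steps give no acceleration. The remaining examples treat rectangles and show the limits of the theory. For disconnected $U$, we do not count the components or identify the best one.

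Some of our tools have precedents. The contact condition of §3 is analogous to the necessary conditions of Córdova and Ruscheweyh [4] for maximal ranges of polynomials, and its weights are Clark measures [3]. Lemma 5 is a mountain pass argument (cf. [1]). Proving uniqueness by showing that all critical points are strict local minima is a familiar strategy in nonlinear approximation [2]. What makes it succeed here is the identity (4.3).

## §2. Background Material and Normalization

Since $\chi_\mu(1,z)=\mu_0(1-z)$, the map $\mu\mapsto\chi_\mu(\cdot,z)$ is, for $z\ne1$, an affine bijection onto the monic polynomials of degree $k$. Hence the sublevel sets of $\rho(\{z\},\cdot)$ are compact and connected. Moreover, if $K$ ranges over the nonempty compact subsets of a fixed compact set in $\mathbb C\setminus\{1\}$, all the sets $\{\rho(K,\cdot)\le1\}$ lie in one compact set.

The function $\rho$ is continuous in $(K,\mu)$, with the Hausdorff metric for $K$. Thus $\kappa_k(K)\le1$ is attained and is continuous in $K$. If $\rho(U,\mu)<1$, then $\mu_0\neq0$, and $\rho(U,\mu)>0$ because $U$ has two points.

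Fix a level $r\in(0,1)$, and put

$$R:=1/r,\qquad \Delta:=\{1<|w|<\infty\},\qquad L:=\operatorname{span}\{w,1,w^{-1},\dots,w^{1-k}\}.$$

We identify a parameter vector having $\mu_0\ne0$ with the function

$$f(w):=\tilde p(R/w).$$

These functions are exactly the $f\in L$ with $f(R)=1$ and nonzero coefficient of $w$. We have $\rho(U,f)\le r$ iff $f$ omits $U$ in $\Delta$, and $\rho(U,f)<r$ iff $f$ omits $U$ in $\bar\Delta$. We write

$$\dot f:=wf',\qquad Q:=w^kf'.$$

The polynomial $Q$ has exact degree $k$.

For $|a|<1$ let $B_a(w):=(w-a)/(1-\bar aw)$, and let $P:=|B_r'|$. A finite Blaschke product $\Theta$ satisfies $|\Theta'|=\frac{d}{d\theta}\arg\Theta$ at $w=e^{i\theta}$, so $|\Theta'|$ is additive over factors there. For $|w|=1$,

$$\operatorname{Re}\frac w{w-a}=\frac{1+|B_a'(w)|}2,\qquad \operatorname{Re}\frac R{R-w}=\frac{1+P(w)}2 .\tag{2.1}$$

If $|a|=1$ and $a\ne w$, the first real part is $1/2$.

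## §3. The Contact Condition

In this section and the next, $\rho(U,f)=r$. The *contact set*

$$Z=Z(f):=\{w:|w|=1,\ f(w)\in U\}$$

is then compact and nonempty. The zeros $a_i$ of $f'$ in $Z$ are called *cusps*. Let $m_i$ be their multiplicities, and put $z_i:=f(a_i)$ and $m(f):=\sum m_i$. Write

$$Q=Q_1\prod_i(w-a_i)^{m_i},\qquad d:=\deg Q_1,\qquad \mathcal V:=\{G/Q_1:\deg G\le d,\ G(R)=0\}.$$

We first describe the perturbations which preserve the multiple roots at the cusps. For $g\in L$ near $f$, let $a_i(g)$ be the simple zero of $g^{(m_i)}$ near $a_i$. Let $\mathcal N$ be the set of $g$ near $f$ with

$$g(R)=1,\qquad (g-z_i)^{(l)}(a_i(g))=0\quad(0\le l<m_i).$$

The differentials of these conditions at $f$ are $h\mapsto h(R)$ and $h\mapsto h^{(l)}(a_i)$. They number at most $k+1$, and are independent on $L$ by Hermite interpolation. So $\mathcal N$ is a complex manifold with tangent space $\dot f\,\mathcal V$.

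Let $\mathcal V'$ consist of the rational functions which vanish at $R$ and whose only poles on the sphere are the $a_i$, with orders at most $m_i$. Then $\dot f\,(\mathcal V\oplus\mathcal V')=\{h\in L:h(R)=0\}$. Hence $\mathcal N$ has a holomorphic parametrization

$$g_u=f+u\dot f+q_u\dot f+O(\|u\|^3),\qquad u\in\mathcal V\text{ small},$$

where $q_u\in\mathcal V'$ is homogeneous and quadratic in $u$.

**Lemma 1.** *Near each point of $Z$, and for small $u$, there is a holomorphic function $W(u,w)$ with $W(0,w)=w$ and $g_u(W(u,w))=f(w)$. At a cusp, $W(u,a_i)=a_i(g_u)$. Moreover,*

$$\log\frac{W(u,w)}w=-u(w)+\delta_u(w)+O(\|u\|^3),\tag{3.1}$$

*where*

$$\delta_u=u\dot u+\frac{u^2}2\Big(1-k+\frac{\dot Q_1}{Q_1}\Big)+\sum_i\frac{m_i}2\Big[\big(u^2-u(a_i)^2\big)\frac w{w-a_i}+u(a_i)^2\frac R{R-a_i}\Big].\tag{3.2}$$

*Proof.* Where $f'\ne0$, use the implicit function theorem. Near $a_i$, write $g_u-z_i=\xi_u^{\,m_i+1}$ with a local coordinate $\xi_u$ depending holomorphically on $u$, and take $W=\xi_u^{-1}\circ\xi_0$.

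At points other than cusps, expanding $g_u(W)=f(w)$ in the variable $\log w$ gives (3.1) with

$$\delta_u=u\dot u+\frac{u^2}2\,\frac{\ddot f}{\dot f}-q_u,\qquad \frac{\ddot f}{\dot f}=1-k+\frac{\dot Q_1}{Q_1}+\sum_i\frac{m_iw}{w-a_i}.$$

Since $W$ is holomorphic at $a_i$, so is $\delta_u$. This determines the principal parts of $q_u$. As $q_u(R)=0$,

$$q_u=\sum_i\frac{m_i}2u(a_i)^2\Big(\frac w{w-a_i}-\frac R{R-a_i}\Big),$$

and (3.2) follows. $\square$

**Definition 1.** The function $f$ is *stationary* for $U$ if no $u\in\mathcal V$ has $\operatorname{Re}u>0$ throughout $Z$.

**Lemma 2.** *If $f$ is a local minimizer of $\rho(U,\cdot)$, then $f$ is stationary.*

*Proof.* Suppose $\operatorname{Re}u>0$ on $Z$. We claim that $\rho(U,g_{\varepsilon u})<r$ for small $\varepsilon>0$. Otherwise there are $\varepsilon_\nu\downarrow0$ and $|W_\nu|\ge1$ with $g_{\varepsilon_\nu u}(W_\nu)\in U$. The $W_\nu$ are bounded, and a subsequence converges to some $w_0\in Z$.

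We can then write $W_\nu=W(\varepsilon_\nu u,w_\nu)$ with $w_\nu\to w_0$. Since $f(w_\nu)\in U$, we have $|w_\nu|\le1$. Now (3.1) gives $|W_\nu|<1$ for large $\nu$, a contradiction. $\square$

**Lemma 3.** *The following are equivalent.*

(a) *$f$ is stationary.*

(b) *There are distinct $w_1,\dots,w_n\in Z$ and weights $c_j>0$ with $\sum c_j=1$ such that $\sum c_ju(w_j)=0$ for all $u\in\mathcal V$.*

(c) *All zeros of $Q_1$ lie in $D_1$, and, with $b$ denoting their Blaschke product, there is a finite Blaschke product $\Theta$ which is divisible by $B_rb$ and satisfies $\Theta^{-1}(1)\subset Z$.*

*The data in* (b) *and* (c) *can be chosen so that*

$$\Theta^{-1}(1)=\{w_1,\dots,w_n\},\qquad c_j|\Theta'(w_j)|=P(w_j).\tag{3.3}$$

*Proof.* Since $\mathcal V$ is a complex space of finite dimension, (a) and (b) are equivalent by separation of convex sets.

Assume (b), and let $Q_1(a)=0$, so that $a\notin Z$. The function $u=(w-R)/(w-a)$ belongs to $\mathcal V$. If $|a|\ge1$, it maps $\bar D_1\setminus\{a\}$ onto a convex set which does not contain $0$. This contradicts (b). So in both (b) and (c) the zeros of $Q_1$ lie in $D_1$.

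The Herglotz formula

$$\frac{1+\Theta}{1-\Theta}=\sum_jc_j\frac{B_r(w_j)+B_r}{B_r(w_j)-B_r}$$

gives a bijection between probability measures with $n$ atoms on the unit circle and Blaschke products of degree $n$ vanishing at $r$. Comparing poles and residues yields (3.3). Subtracting $1$ and dividing by $2B_r$, we get

$$\frac{\Theta}{B_r(1-\Theta)}(w)=\frac{1-rw}{1-r^2}\sum_jc_j\frac{1-rw_j}{w_j-w}.$$

The space $\mathcal V$ is spanned by the functions $(1-rw)/(w-a)^l$, where $a$ is a zero of $Q_1$ and $l$ runs from $1$ to its multiplicity. So the measure annihilates $\mathcal V$ iff the last sum vanishes at the zeros of $Q_1$, with multiplicities. This means that $b$ divides $\Theta/B_r$. $\square$

## §4. The Second Variation

**Lemma 4.** *A stationary $f$ is an isolated point of*

$$\{g:\rho(U,g)\le r,\ m(g)\ge m(f)\}.$$

*In particular, a stationary $f$ without cusps is a strict local minimizer.*

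*Proof.* Suppose that $g_\nu\ne f$ belong to this set and converge to $f$.

*Step 1: for large $\nu$, $g_\nu\in\mathcal N$ and $|a_i(g_\nu)|=1$.* Cusps of $g_\nu$ can accumulate only at cusps of $f$, and $g_\nu'$ has exactly $m_i$ zeros near $a_i$. Since $m(g_\nu)\ge m(f)$, all these zeros are cusps.

Suppose $z_i$ is isolated in $U$. Then $g_\nu=z_i$ at each of these zeros. The function $g_\nu-z_i$ has only $m_i+1$ zeros near $a_i$, so they must all coincide, as required.

Suppose $z_i$ is not isolated. Then $m_i=1$, since otherwise $f(\Delta)$ would contain a punctured neighborhood of $z_i$. Put $\zeta_\nu:=g_\nu(a_i(g_\nu))\in U$. Uniformly in $\nu$,

$$f(a_ie^\sigma)=z_i+A\sigma^2+O(\sigma^3),\qquad g_\nu(a_i(g_\nu)e^\sigma)=\zeta_\nu+A_\nu\sigma^2+O(\sigma^3),$$

with $A_\nu\to A\ne0$. Hence there is a half-disk $H=\{0<|\zeta|<\varepsilon,\ \operatorname{Re}\zeta\ge0\}$ such that, for large $\nu$,

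$$f(\Delta)\supset z_i+AH,\qquad g_\nu(\Delta)\supset\zeta_\nu+AH.$$

If $\zeta_\nu\ne z_i$, then $\zeta_\nu\in f(\Delta)$ or $z_i\in g_\nu(\Delta)$. Both are impossible, so $\zeta_\nu=z_i$.

*Step 2: the limiting direction.* Write $g_\nu=g_{u_\nu}$. Passing to a subsequence, let $u_\nu/\|u_\nu\|\to u\ne0$. Take $w_j$, $c_j$, $\Theta$ from Lemma 3. Since $f(w_j)\in U$, we have $|W(u_\nu,w_j)|\le1$.

By (3.1), $\operatorname{Re}u(w_j)\ge0$, and Lemma 3(b) forces $\operatorname{Re}u(w_j)=0$. Likewise $|a_i(g_\nu)|=1$ gives $\operatorname{Re}u(a_i)=0$. When we sum (3.1) with the weights $c_j$, the linear terms cancel exactly. Therefore

$$\sum_jc_j\operatorname{Re}\delta_u(w_j)\le0.\tag{4.1}$$

*Step 3: the argument of $u$.* We claim that

$$\bar u=-\Theta u\qquad\text{on }|w|=1.\tag{4.2}$$

Write $u=G/Q_1$ with $G=(1-rw)G_0$, and

$$\Theta=\gamma B_r\frac{Q_1E}{Q_1^*E^*},\qquad|\gamma|=1,\quad\deg E=n-d-1.$$

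Here $*$ denotes the conjugate reversed polynomial, taken with degree $d$ in the case of $G$. On the circle,

$$\bar u+\Theta u=\frac{G^*E^*+\gamma(w-r)G_0E}{Q_1^*E^*}.$$

The numerator has degree at most $n-1$ and vanishes at $w_1,\dots,w_n$. This proves (4.2).

By (4.2), $\operatorname{Re}(\dot u/u)=\frac d{d\theta}\arg u=-|\Theta'|/2$ on the circle wherever $u\ne0$. Put $t_j:=|u(w_j)|$. Since $u(w_j)^2=-t_j^2$,

$$\operatorname{Re}(u\dot u)(w_j)=\tfrac12t_j^2|\Theta'(w_j)|.$$

Also put $s_i:=|u(a_i)|$. If $s_i\ne0$, then (4.2) gives $\Theta(a_i)=1$, so $a_i$ is one of the $w_j$.

*Step 4: evaluation.* By (2.1), $\operatorname{Re}(\dot Q_1/Q_1)=(d+|b'|)/2$ on the circle. At $w_j\ne a_i$, the $i$-th summand in (3.2) has real part

$$-\tfrac14m_i\big(t_j^2+s_i^2P(a_i)\big).$$

At $w_j=a_i$ there is the additional term $m_i\operatorname{Re}(u\dot u)(w_j)$. By (3.3), $c_j$ times this term equals $\frac12m_is_i^2P(a_i)$. Using $d+\sum m_i=k$, we obtain

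$$\sum_jc_j\operatorname{Re}\delta_u(w_j)=\frac14\sum_jc_jt_j^2\big(2|\Theta'(w_j)|-|b'(w_j)|+k-2\big)+\frac14\sum_im_is_i^2P(a_i).\tag{4.3}$$

Now $|\Theta'|\ge P+|b'|$ on the circle. Also, $u$ cannot vanish at all the $n\ge d+1$ points $w_j$. So (4.3) is positive, contradicting (4.1). $\square$

## §5. Local Minima with Respect to a Given Set

Fix two parameter vectors $\mu,\mu'$. For a nonempty compact $K\not\ni1$, let $\ell(K)$ be the least $\ell<1$ such that some continuum in $\{\rho(K,\cdot)\le\ell\}$ contains both. If there is no such $\ell$, put $\ell(K):=1$. The least value exists because a decreasing intersection of continua is a continuum. By the compactness and continuity noted in §2, $\ell(K)$ is continuous in $K$.

Call $K$ *regular* if it is a union of closed disks of positive radius. For regular $K$ there are no cusps. Indeed, at a cusp $f(\Delta)$ would contain a small sector with vertex $z_i$ and opening greater than $\pi$, and such a sector meets every closed disk containing $z_i$.

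**Lemma 5.** *If $\ell(K)<1$, then $\ell(K)=\max\{\rho(K,\mu),\rho(K,\mu')\}$.*

*Proof.* Closed $\varepsilon$-neighborhoods are regular, so by continuity we may assume that $K$ is regular. Suppose that $r:=\ell(K)$ exceeds the maximum, and normalize at level $r$. Then $\mu\ne\mu'$. Let $C\subset\{\rho\le r\}$ be a continuum containing both. It has no isolated points, so by Lemma 4 no $f\in C$ with $\rho(K,f)=r$ is stationary.

Thus for each $f\in C$ there is an $h\in L$ with

$$h(R)=0,\qquad \operatorname{Re}(h/\dot f)>0\ \text{ on }Z(f),$$

where $Z(f)$ is empty if $\rho(K,f)<r$. This condition is convex in $h$, and the same $h$ works for nearby points of $C$. A partition of unity gives a continuous choice $h_f$. After multiplication by a nonnegative continuous function vanishing only at $\mu$ and $\mu'$, we have $h_f=0$ at these two points.

We claim that $\rho(K,f+\varepsilon h_f)<r$ for all $f\in C$ if $\varepsilon>0$ is small. Otherwise there are $\varepsilon_\nu\downarrow0$, $f_\nu\to f$ in $C$, and $W_\nu\to w_0\in Z(f)$ with

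$$|W_\nu|\ge1,\qquad \zeta_\nu:=(f_\nu+\varepsilon_\nu h_{f_\nu})(W_\nu)\in K.$$

Since $f'(w_0)\ne0$, the equation $f_\nu(w)=\zeta_\nu$ has a solution with

$$\log|w|=\log|W_\nu|+\varepsilon_\nu\big(\operatorname{Re}(h_f/\dot f)(w_0)+o(1)\big)>0.$$

This contradicts $\rho(K,f_\nu)\le r$.

The image of $C$ under $f\mapsto f+\varepsilon h_f$ is therefore a continuum in $\{\rho<r\}$ containing $\mu$ and $\mu'$. This contradicts the definition of $\ell(K)$. $\square$

**Theorem 6.** *Let $U\not\ni1$ be any compact set with at least two points. Each component $\mathcal C$ of $\{\mu:\rho(U,\mu)<1\}$ contains exactly one local minimizer of $\rho(U,\cdot)$. This point is stationary and minimizes $\rho(U,\cdot)$ on $\mathcal C$.*

*Proof.* For $r<1$ the set $\mathcal C_r:=\mathcal C\cap\{\rho\le r\}$ is compact, so a minimizer exists. Since $\mathcal C$ is pathwise connected, Lemma 5 shows that $\mathcal C_r$ is connected.

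Let $\mu\in\mathcal C$ be a local minimizer with value $r$. Choose an open neighborhood of $\mu$ in $\mathcal C$ on which $\rho\ge r$. Among its points with $\rho=r$, choose $f$ with $m(f)$ least. Then $f$ is a local minimizer, hence stationary by Lemma 2, hence isolated in $\mathcal C_r$ by Lemma 4. Consequently $\mathcal C_r=\{f\}=\{\mu\}$. $\square$

## §6. Optimal Methods with Respect to a Connected Set

Let $U\in\mathfrak M$. The level curves of the exterior Riemann map bound closed analytic Jordan regions $\Omega$ which decrease to $U$. Given such an $\Omega\not\ni1$, let $\psi$ map $\bar D_1$ conformally onto $\Omega$, and put

$$\Omega_t:=\psi(t\bar D_1),\qquad0\le t\le1.$$

These sets vary continuously. They are regular for $t>0$, and $\Omega_0$ is a single point $z_0$.

**Theorem 7.** *Let $U\in\mathfrak M$ and $\kappa_k(U)<1$. Then exactly one $k$-step method is optimal for $U$, and no other convergent method is a local minimizer. If $U$ is symmetric about the real axis, the optimal parameters are real.*

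*Proof.* Let $\mu,\mu'$ be convergent for $U$. Choose $\Omega$ so close to $U$ that

$$r_0:=\max\{\rho(\Omega,\mu),\rho(\Omega,\mu')\}<1.$$

By Lemma 5, the continuous function $\ell(\Omega_t)$ takes no value in $(r_0,1)$. By §2, $\ell(\Omega_0)\le r_0$. Hence $\ell(U)\le\ell(\Omega_1)\le r_0$.

So $\{\rho(U,\cdot)<1\}$ is connected, and Theorem 6 applies. For symmetric $U$, the conjugate of the optimal vector is also optimal, and therefore equal to it. $\square$

**Corollary 8.** *For $k=2$, Theorem 7 holds for every compact $U$ with at least two points and $\kappa_2(U)<1$.*

*Proof.* The set omitted in $\Delta$ by $f=Aw+C+B/w$ is a closed elliptical region, a segment, or empty. So $U$ may be replaced by its convex hull. $\square$

In particular, for a symmetric spectrum with $\kappa_2<1$, no tilted or vertically shifted ellipse improves on the best symmetric one.

**Theorem 9.** *Let $U\in\mathfrak M$ and $\kappa_k(U)<1$, and put $\eta:=1/\kappa_k(U)$. The function $p$ of the optimal method is univalent in $D_\eta$. Thus $p\in\mathcal E_k$ and $U\subset S_\eta(p)$.*

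*Proof.* By uniqueness and compactness, the optimal parameters depend continuously on the set. By Hurwitz's theorem, it therefore suffices to treat $U=\Omega$.

For $0<t\le1$, let $f_t$ be optimal for $\Omega_t$, normalized at level $r_t:=\kappa_k(\Omega_t)$. There are no cusps, so Lemmas 2 and 3 give $f_t'\ne0$ on $\bar\Delta$. Let $I$ be the set of $t$ for which $f_t$ is injective on $\bar\Delta$. We show that $I=(0,1]$.

*$I$ is open.* The difference quotient $(f_t(w)-f_t(w'))/(w-w')$ is a polynomial in $(1/w,1/w')$. We have $t\in I$ iff this polynomial has no zero on the closed unit bidisk.

*$I$ is nonempty.* The set $\Omega_t$ lies between disks about $z_0$ with radii $\varrho_t\le\varrho_t'$, where $\varrho_t'\to0$ and $\varrho_t/\varrho_t'\to1$ as $t\to0$. The one-step method for the larger disk gives $r_t\le\varrho_t'/|1-z_0|$. By the maximum principle,

$$H_t(w):=\frac{\varrho_tw}{f_t(w)-z_0}$$

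is bounded by $1$ on $\Delta\cup\{\infty\}$. Also $|H_t(1/r_t)|\ge\varrho_t/\varrho_t'\to1$, and $1/r_t\to\infty$. So along a sequence, $H_t$ tends to a unimodular constant. Then $(f_t-z_0)/\varrho_t$ tends coefficientwise to a rotation of $w$, and is eventually injective on $\bar\Delta$.

*$I$ is closed.* Let $t>0$ be a limit point of $I$, and put $f:=f_t$. Then $f$ is univalent in $\Delta$, so no value taken on the unit circle is taken in $\Delta$. Suppose $f(\alpha)=f(\beta)$ for distinct $\alpha,\beta$ on the circle. No third point has this image, because each preimage contributes an angle $\pi$ to $f(\Delta)$.

The images of the outward rays from $\alpha$ and $\beta$, together with $\infty$, form a Jordan curve $\Gamma$. It meets $\Omega_t$ at most in $f(\alpha)$, and it misses the connected interior of $\Omega_t$. The two sectors of $\Delta$ between the rays are mapped to opposite sides of $\Gamma$. Take the sector whose image is on the side not containing the interior of $\Omega_t$, and let $J$ be its open boundary arc on the circle. Then $J\cap Z=\emptyset$. So the product $\Theta$ of Lemma 3 omits $1$ on $J$, and

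$$\int_J|\Theta'|\,d\theta\le2\pi.$$

By local injectivity, $\bar J$ contains a minimal nondegenerate arc $J'$ whose endpoints have the same image. Then $f(J')$ is a Jordan curve with at most one corner. It is positively oriented, because the unbounded connected set $f(\Delta)$ lies on its right. By the theorem on turning tangents, its tangent turns through at least $\pi$ along $J'$. On the other hand, by (2.1) this turning equals

$$\int_{J'}\operatorname{Re}\frac{\ddot f}{\dot f}\,d\theta=\frac12\int_{J'}\big(|b'|-(k-2)\big)\,d\theta<\frac12\int_J|\Theta'|\,d\theta\le\pi.$$

This contradiction shows that $t\in I$. $\square$

## §7. A Comparison Theorem for $k$ Steps

Let $p\in\mathcal E_k$ be univalent in $D_\eta$, where $1<\eta<\infty$. Put $r:=1/\eta$ and $f(w):=\tilde p(\eta/w)$. The zeros of $Q=w^kf'$ lie in $\bar D_1$. Let $b$ be the Blaschke product of those in $D_1$, and let $Y$ be the set of those on the circle.

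**Definition 2.** A *$k$-frame* of $S_\eta(p)$ is a set

$$f\big(\Theta^{-1}(1)\cup Y\big),$$

where $\Theta$ is any finite Blaschke product divisible by $B_rb$.

The choices $\Theta=\gamma B_rb$, $|\gamma|=1$, give frames with at most $k+1$ points. If the same $p$ is regarded as a member of $\mathcal E_{k+1}$, then $b$ acquires an additional factor $w$.

**Theorem 10** (Comparison Theorem).

(a) *If $K\in\mathfrak M$ lies in $S_\eta(p)$ and contains a $k$-frame of $S_\eta(p)$, then $\kappa_k(K)=1/\eta$. Consequently*

$$\rho(U,\mu)\ge1/\eta$$

*for every $U\supset K$ and every method* (1.1). *Equality is possible only for the method belonging to $p$.*

(b) *Conversely, every $K\in\mathfrak M$ with $\kappa_k(K)<1$ satisfies the hypothesis of* (a) *for some $p$ and $\eta$.*

*Proof.* (a) If $Y$ is empty, then $f$ is stationary for $K$ by Lemma 3 and has no cusps. It is a local minimizer by Lemma 4, and so it is optimal by Theorem 7.

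In general, take $\tau>1$ close to $1$ and consider $f_\tau(w):=f(\tau w)$, at level $\tau r$. All zeros of $w^kf_\tau'$ lie in $D_1$. Form $\Theta_\tau$ from $\Theta$ by moving the zero $r$ to $\tau r$ and each zero $a$ of $b$ to $a/\tau$, and by inserting the factor

$$\frac{1/\tau-\bar aw}{1-\bar aw/\tau}$$

for each zero $a\in Y$ of $Q$, counted with multiplicity. Then $f_\tau(\Theta_\tau^{-1}(1))$ is a $k$-frame of $S_{\eta/\tau}(p)$. As $\tau\downarrow1$, each inserted factor tends to $1$ uniformly away from $a$. Hence $\Theta_\tau^{-1}(1)$ accumulates only on $\Theta^{-1}(1)\cup Y$.

For each $w\in\Theta_\tau^{-1}(1)$, join $\tau w$ to a nearest point of $\Theta^{-1}(1)\cup Y$ by a short path in the closed annulus with radii $1$ and $\tau$. Add the images of these paths under $f$ to $K$. This gives continua $K_\tau\to K$. By univalence, they miss the unbounded connected set $f_\tau(\Delta)$, which contains $1$.

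Now fill in the bounded complementary components of $K_\tau$. This changes no convergence factor below $1$, since $g(\Delta)$ is connected and unbounded for every method $g$. The filled set belongs to $\mathfrak M$, and the first case applies to it. Thus $\kappa_k(K_\tau)=\tau r$, and continuity gives $\kappa_k(K)=r$. The statement on equality follows from Theorem 7.

(b) The optimal $p$ is univalent in $D_{1/\kappa_k(K)}$ by Theorem 9. By Lemmas 2 and 3, $K$ contains a frame. $\square$

In particular, suppose that $U\in\mathfrak M$, that $\rho(U,f)=r$, and that $f$ is univalent in $\Delta$. Then *$f$ is optimal iff it is stationary*. We use the theorem in this form below.

## §8. Examples

**Example 1.** For $N\ge3$ and $0<v<1$, consider the star

$$U:=\bigcup_{j=1}^Ne^{2\pi ij/N}[0,v].$$

Let $r_N$ be the unique root in $(0,1)$ of $v(N-1+r^N)=Nr$. We show that, for $k\ge2$,

$$\kappa_k(U)=v\iff k\le N/2,\qquad\quad\kappa_k(U)=r_N\iff N\le k\le3N/2.\tag{8.1}$$

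We need the following fact. For $0<r<1$, a probability measure on the $N$-th roots of unity with

$$\sum_jc_jw_j^{-l}=r^l\qquad(1\le l\le d)\tag{8.2}$$

exists iff $d\le N/2$. For necessity, note that the moments of orders $l$ and $N-l$ are conjugate, and that the moment of order $N$ is $1$. For sufficiency, the function $r^{N|\theta|/2\pi}$ on $[-\pi,\pi]$ has positive Fourier coefficients with sum $1$. Evaluating its series at $\theta=2\pi l/N$ gives the measure.

The basic iteration corresponds to $f=vw$ and $r=v$. Its contact set consists of the $N$-th roots of unity, and Lemma 3(b) is (8.2) with $d=k$. This proves the first equivalence.

For the second, take the hypocycloidal map

$$f(w)=\frac vN\big((N-1)w+w^{1-N}\big),\qquad r=r_N.\tag{8.3}$$

Its nonzero parameters are $\mu_N=-r^N/(N-1)$ and $\mu_0=1-\mu_N$. This $f$ is univalent in $\Delta$ and has real coefficients, so it is real in $\Delta$ only for real $w$. On the circle, $\operatorname{Im}f$ is proportional to $(N-1)\sin\theta-\sin(N-1)\theta$, which vanishes only at $w=\pm1$. Finally, $f>v$ on $(1,\infty)$ and $f<0$ on $(-\infty,-1]$.

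By rotational symmetry, $f$ omits $U$ in $\Delta$, and $Z$ again consists of the $N$-th roots of unity. For $k\ge N$, $Q$ is a constant multiple of $w^{k-N}(w^N-1)$. So Lemma 3(b) is (8.2) with $d=k-N$, and $f$ is optimal iff $k\le3N/2$. Uniqueness for $k=N$ gives $\kappa_k(U)>r_N$ for $k<N$. This proves (8.1).

For $N=4$, (8.3) is the method of [10, Example 4], and (1.4) follows. Thus the upper bounds in [10, Table 1] cannot be lowered with six or fewer steps.

The inequality $\kappa_3<v$ can also be checked directly when $v>37/65$. The univalent function

$$f(w)=\frac v{288}\Big(325w-65-\frac{37}w+\frac{65}{w^2}\Big)$$

maps the circle onto a curve which meets the axes only at $\pm v$ and $\pm iv$, and it omits the cross in $\Delta$. Since

$$f(R)-vR=\frac v{288}(1-R^{-2})(37R-65),$$

we have $f(1/v)<1$. Hence $f(R)=1$ for some $R>1/v$.

**Example 2.** Let $U$ be the rectangle $|\operatorname{Re}z|\le v$, $|\operatorname{Im}z|\le1$, $0<v<1$, of [10, Example 5], where it is shown that $\kappa_2(U)<1$. By Theorem 10, the optimal ellipse touches $U$ in at least three points, which must be corners. By Theorem 7 it is symmetric about the real axis, so it passes through all four corners. It therefore belongs to the family searched numerically in [10]. The quantity computed in the last column of [10, Table 2] is thus exactly $\kappa_2(U)$.

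A third step always helps. The optimal two-step function $f$ is odd and real. If it were also optimal for $k=3$, the four contact points would force $\Theta=\gamma wB_rb_2$, with $b_2$ even and of degree two. At a contact point $w$, the equation $\Theta(w)=\Theta(-w)$ gives $B_r(-w)=-B_r(w)$, that is, $w=\pm1$. But $f(\pm1)$ is real and so is not a corner. Hence $\kappa_3(U)<\kappa_2(U)$.

**Example 3.** Theorem 7 fails for the disconnected set $U=\{0,2\}$ and $k=3$. No real method converges, since this would require $\chi_\mu(1,z)=\mu_0(1-z)>0$ for both $z=0$ and $z=2$.

On the other hand, $f_0(w)=(-2w+w^{-2})/3$ omits $e^{\pm2\pi i/3}$ in $\Delta$. Since $f_0(1)=-1/3$, it takes their midpoint $-1/2$ at some $R>1$. Composing $f_0$ with an affine map which sends these two points to $0$ and $2$, we see that $\kappa_3(U)<1$. So there are at least two optimal methods, and none is real.

**Example 4.** Theorem 9 fails for $U=\{-v,v\}$, $0<v<1$, and $k=4$. Take $f=v(w+1/w)/2$, at the level $r$ given by $v=2r/(1+r^2)$. Then $Z=\{\pm1\}$, and $u=w^{-2}-r^2\in\mathcal V$ is positive on $Z$. So $\kappa_4(U)<r$ by Lemma 2. A similar gain for a clustered spectrum was observed numerically in [11].

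Now let $p$ be any Euler function which is univalent in $D_\eta$ and has $U\subset S_\eta(p)$. Then

$$F(\phi):=\frac{1+vp(\eta\phi)}{1-vp(\eta\phi)}$$

is holomorphic, univalent and zero-free in $D_1$, with $F(0)=1$. Koebe's theorem gives $|F'/F|\le4/(1-|\phi|^2)$. Hence

$$\Big(\frac{1+r}{1-r}\Big)^2=\frac{1+v}{1-v}=F(1/\eta)\le\Big(\frac{1+1/\eta}{1-1/\eta}\Big)^2,$$

so that $1/\eta\ge r>\kappa_4(U)$.

**Example 5.** Uniqueness also depends on the special form of (1.1). Admit all rational $p$ of degree at most two with $p(0)=0$ and $p(1)=1$. These correspond to the $(2,2)$-step methods of [6], with convergence factor $\max\{1/|\phi|:\tilde p(\phi)\in U\}$. We use a symmetry argument in the spirit of [7]. Let

$$X:=[-1,1]\cup[-i,i],\qquad M(z):=\frac{2(z+1)}{z-3},\qquad U:=M^{-1}(X)\in\mathfrak M.$$

For $s>1$ put $r:=2s/(1+s^2)$. Let $\iota$ be the Möbius map of $\Delta\cup\{\infty\}$ onto $D_{1/r}$ with $\iota(s)=0$ and $\iota(-s)=1$. Through $g=M\circ\tilde p\circ\iota$, the methods with factor at most $r$ correspond bijectively to the rational $g$ of degree at most two which omit $X$ in $\Delta\cup\{\infty\}$ and satisfy $g(\pm s)=\pm2$. The problem is to maximize $s$.

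Suppose there were exactly one optimal method. By symmetry, its $g$ would be odd and real. Since $g(\infty)\ne0$, this means $g=\alpha w+\beta/w$ with real $\alpha\neq0$ and real $\beta$. Omitting $X$, with $g(s)>0$, forces $\alpha\pm\beta\ge1$. Therefore $2=g(s)\ge s$.

However, $s>2$ is attainable. Choose $a\in D_1$ with $a^2\notin\mathbb R$, and then $B$ with

$$\operatorname{Re}\frac B{1-a^2}<0<\operatorname{Re}\frac B{1+a^2}.$$

For a suitable $A$, the function $\Lambda(w):=A+B/(w-a)$ satisfies

$$\operatorname{Re}\Lambda(1)<0<\operatorname{Re}\Lambda(-1),\qquad\operatorname{Im}\Lambda(i)<0<\operatorname{Im}\Lambda(-i).$$

So $u:=(w^2-4)\Lambda/w$ has positive real part at $\pm1$ and $\pm i$. Let $M_\varepsilon(z)=z+\varepsilon A(z^2-4)+O(\varepsilon^2)$ be Möbius maps fixing $\pm2$, and put

$$g_\varepsilon(w):=M_\varepsilon\Big(w+\varepsilon B\,\frac{w^2-4}{w-a}\Big).$$

This function has degree two and fixes $\pm2$. As $\varepsilon\to0$, it tends to the identity uniformly on $\bar\Delta\cup\{\infty\}$ in the spherical metric. Near the four tips of $X$, it equals $w(1+\varepsilon u+O(\varepsilon^2))$.

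For small $\varepsilon>0$, it therefore omits $X$ on $\bar\Delta\cup\{\infty\}$. Hence $g_\varepsilon(\tau w)$ is admissible for some $\tau<1$, with $s=2/\tau>2$. Thus this $U$ has no unique optimal $(2,2)$-step method.
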